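\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Entropy Pursuit on a Finite Catalog:\\
The Exact Learning Curve of Choice-Based Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user with an unknown linear utility is repeatedly shown $m$ items and reports her favorite through a noise channel. Entropy pursuit, which always asks the most informative question, is known to reduce posterior entropy at the channel capacity when suitable items can be fabricated. We determine what can be learned when the items must come from a fixed catalog, and what this information is worth for prediction. For $N$ Gaussian items in dimension $d\to\infty$, with $d=N^{\gamma+o(1)}$ and $\gamma<1$, the largest entropy reduction from $\tau d\log N$ questions is $(F(\tau)+o(1))\,d\log N$, and the smallest misclassification error is $N^{-F(\tau)+o(1)}$. The function $F$ is explicit and piecewise linear. Its successive slopes are the capacities of the best subchannels with $m,m-1,\dots,2$ inputs. Entropy pursuit attains the first optimum, and a randomized version attains both, at all horizons at once. We also solve the noiseless problem with no limit on the number of items per question. When $d=N^{o(1)}$, such questions reach the best attainable error exponent only about $2.76$ times faster than pairwise comparisons.
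\end{abstract}

\section{Introduction}

Adaptive conjoint analysis and active preference learning infer a person's tastes from a sequence of choices (Toubia et al., 2004; Houlsby et al., 2011). The designer decides which alternatives to offer and how many to offer at a time. A standard Bayesian rule is to offer the alternatives that maximize the expected reduction in posterior entropy.

Pallone, Frazier and Henderson (2017) call this rule \emph{entropy pursuit}. They analyze it for a linear utility observed through a fixed noise channel, building on the twenty questions model of Jedynak et al.\ (2012). They show that no question yields more than the channel capacity. They also show that, under a condition on halfspace depth, capacity is attained when alternatives can be built from a continuum. Three matters remain open in their work. First, alternatives usually come from a finite catalog, for which their evidence is numerical. Second, the real goal is to predict choices. They prove that entropy reduction is necessary for this, but they give no upper bound on misclassification error, and their lower bound becomes negative after a bounded number of questions. Third, capacity suggests that it always pays to offer more alternatives, a conclusion they warn may mislead.

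Other work addresses parts of these questions. In one dimension, with arbitrary thresholds, capacity-achieving questions do locate the unknown parameter (Horstein, 1963; Shayevitz and Feder, 2011). For noiseless labels and an unlimited stream of examples, Freund et al.\ (1997) show that a lower bound on information gain implies exponential decay of prediction error. On finite pools, Chen et al.\ (2015) prove that greedy information maximization is near-optimal, up to logarithmic and noise-dependent factors in the number of questions.

Closest to our setting, Jamieson and Nowak (2011) rank $N$ points of $\R^d$ with $O(d\log N)$ pairwise comparisons on average, and handle noise by repetition at the cost of another logarithm. They, and Kane et al.\ (2017), also give configurations that need $\Omega(N)$ comparisons, so some assumption on the catalog is unavoidable. Canal et al.\ (2019) bound the posterior volume for a surrogate of information maximization that may use arbitrary hyperplanes, and leave an upper bound on estimation error to future work. For items without features, Saha and Gopalan (2019) show that larger choice sets do not improve the worst-case order of the sample complexity in the Plackett--Luce model. We know of no earlier result that identifies the optimal learning curve for multiway choices from a finite catalog with linear utilities.

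We find this curve for random catalogs, to first order in the exponent. Its shape has a simple explanation. Suppose utilities are known to accuracy $w$. A question can have $j$ plausible winners only if $j$ of its items have utilities within about $w$ of each other. A catalog contains about $N^jw^{j-1}$ such groups, and about $d$ groups are needed to halve $w$. Therefore $j$-way questions run out at accuracy $(d/N^j)^{1/(j-1)}$, and the learning rate should fall in steps. To prove this we must show that no policy can gain by learning some directions ahead of others. We must also show that a myopic policy keeps finding good questions, although its noisy posterior is not log-concave and depends on the catalog. Our contributions are as follows.

\begin{itemize}
\item Sections 3.1 and 3.2 bound the entropy reduction of every policy by an explicit piecewise linear function $F$ (Theorem~\ref{thm:converse}). After its first kink, $F$ lies strictly below the capacity bound.
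\item Section 3.3 shows that entropy pursuit attains this bound, however ties are broken (Theorem~\ref{thm:pursuit}).
\item Section 4 shows that the optimal expected misclassification error is $N^{-F+o(1)}$, and that a randomized form of entropy pursuit attains it without knowing the horizon (Theorem~\ref{thm:error}).
\item Section 5 gives the value of additional alternatives, including questions of unlimited size (Theorem~\ref{thm:unlimited}).
\end{itemize}

\section{Problem Specification}

The catalog consists of known items $x_1,\dots,x_N\in\R^d$. The user assigns utility $\theta^Tx$ to item $x$, where $\theta$ has prior $\mu$. At epoch $k$ a policy selects a question $X_k$, which is an ordered list of $m$ distinct items. Let $Z_k\in\{1,\dots,m\}$ be the position of the item with the largest utility. The response $Y_k$ is drawn from the row $P^{(Z_k)}$ of an $m\times m$ stochastic matrix $P$, independently of all else. The \emph{history} consists of the catalog, the questions and responses so far, and the policy's own random draws. Logarithms are in base two.

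\medskip
\noindent\textbf{Catalog Assumptions.} The number $m\ge2$, the non-singular matrix $P$ and a constant $L>1$ are fixed, and
\begin{itemize}
\item $N\to\infty$, $d\to\infty$ and $\log d/\log N\to\gamma\in[0,1)$;
\item the items are independent standard Gaussian vectors, independent of $\theta$;
\item $\mu$ is supported on $\Theta=\{\theta:\|\theta\|\le L,\ \theta_1\ge1/L\}$ and gives mass at most $(L\rho)^d$ to every ball of radius $\rho$.
\end{itemize}

The dimension may grow arbitrarily slowly. The condition on $\theta_1$ says that one feature, such as a low price, is known to be desirable. It removes the halfspace depth obstruction found by Pallone et al. The condition on balls implies that $\mu$ has a density. Examples are the uniform distribution on the ball of radius $1/2$ around the first basis vector $e_1$, and $\mathcal N(e_1,I/d)$ conditioned on $\Theta$ for large $L$.

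Let $\mu_k$ be the posterior after $k$ responses. Let $u_k$ be the predictive distribution of $Z_k$ once $X_k$ has been chosen, and let $q_k=u_k^TP$ be that of $Y_k$. Write $h$ for Shannon entropy and $h(P)$ for the vector of row entropies. The \emph{gain} of the question is the mutual information between $\theta$ and $Y_k$ given the history, namely
\[
g_k=\varphi(u_k),\qquad \varphi(u)=h(u^TP)-u^Th(P).
\]
The expected reduction in differential entropy under policy $\pi$ is $I_K^\pi=\E\sum_{k\le K}g_k$.

For a set $B$ of positions, let $C(B)$ be the maximum of $\varphi(u)$ over $u$ supported in $B$, and let $q^B=u^TP$ for a maximizer $u$. The optimality conditions (Gallager, 1968, Theorem 4.5.1) give
\begin{equation}\label{eq:kkt}
\KL(P^{(z)}\,\|\,q^B)\le C(B)\qquad\text{for all }z\in B .
\end{equation}
Put $C_j=\max_{|B|=j}C(B)$. Then $0=C_1<C_2\le\dots\le C_m$, and $C_m$ is the channel capacity. Without noise, $C_j=\log j$.

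We can now define the learning curve. For $j\ge2$ let
\[
a_j=1+\frac{1-\gamma}{j-1},
\]
so that $N^jw^{j-1}=N^\gamma$ when $w=N^{-a_j}$. For $0\le s<a_2$, let $J(s)$ be the largest $j\le m$ with $s<a_j$. Set
\begin{equation}\label{eq:curve}
T(a)=\int_0^a\frac{ds}{C_{J(s)}}\quad(0\le a\le a_2),\qquad
F(\tau)=\begin{cases}T^{-1}(\tau)&\tau\le T(a_2),\\ a_2&\tau>T(a_2).\end{cases}
\end{equation}
Thus $F$ rises with slope $C_m$ to height $a_m$, then with slope $C_{m-1}$ to height $a_{m-1}$, and so on until it stops at $a_2=2-\gamma$.

We study two policies. \emph{Entropy pursuit} asks a question of maximal gain, with any tie-breaking rule. For the second, call a question \emph{fresh} if none of its items has been shown before, and let $\eta=1/\log\log N$. \emph{Randomized entropy pursuit} finds the largest $j$ for which some fresh question has gain at least $C_j-\eta$. It then asks a uniformly random fresh question that meets this threshold. In other words, it rounds gains down to a grid and breaks the resulting ties at random. Neither policy uses the horizon or the function $F$.

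\section{Posterior Entropy}

Throughout, we write
\[
\Lambda=d\log N,\qquad K=\lfloor\tau\Lambda\rfloor,\qquad t=\lfloor\sigma\Lambda\rfloor .
\]
Parameters such as $\tau,\sigma,b,\eps$ stay fixed as $N\to\infty$, and $c$ denotes a positive constant that may depend on them. Policies may depend on $N$, so bounds proved for every policy hold uniformly over policies.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $N^{-\omega(1)}$. Since $d\to\infty$, a failure probability of $2^{-c\Lambda}$ qualifies. We use the standard martingale Chernoff bound in this form: a sum of $O(\Lambda)$ martingale differences with a uniformly bounded conditional exponential moment exceeds $\eps\Lambda$ in absolute value with probability at most $2^{-c\Lambda}$.

It is convenient to follow the information gained along each sample path,
\[
\iota_K=\log\frac{d\mu_K}{d\mu}(\theta)=\sum_{k\le K}\log\frac{P^{(Z_kY_k)}}{q_k(Y_k)} .
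\]
A \emph{forecaster} is a rule that announces a distribution $\hat q_k$ for $Y_k$ from the history and $X_k$. The first lemma collects the facts we need about $\iota_K$. Its last three parts are standard likelihood-ratio arguments.

\begin{lemma}\label{lem:basic}
Under any policy, for every $\eps>0$:
\begin{enumerate}
\item[(i)] W.o.p., $|\iota_K-\sum_{k\le K}g_k|\le\eps\Lambda$.
\item[(ii)] W.o.p., $\max_{k\le K}\iota_k\le\iota_K+\eps\Lambda$.
\item[(iii)] Suppose a set $V$ is determined by the history after $k$ responses and by independent randomness, and $\mu(V)\le2^{-(b+\eps)\Lambda}$. Then $\PP(\theta\in V,\ \iota_k\le b\Lambda)\le2^{-\eps\Lambda}$.
\item[(iv)] Fix a family of at most $2^{(b+o(1))\Lambda}$ forecasters. W.o.p., every one of them satisfies
\[
\sum_{k\le K}\log\frac{\hat q_k(Y_k)}{q_k(Y_k)}\le(b+\eps)\Lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $f=P^{-1}h(P)$ and write
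\[
\iota_K-\sum_k g_k=\sum_k\bigl[\log P^{(Z_kY_k)}+f(Y_k)\bigr]+\sum_k\bigl[-\log q_k(Y_k)-f(Y_k)-g_k\bigr].
\]
The terms of the first sum are bounded and have mean zero given $\theta$, the history and $X_k$. The terms of the second have mean zero given the history and $X_k$. They have a bounded exponential moment because $\sum_yq_k(y)^{1/2}\le\sqrt m$. Apply the martingale bound to each sum.

For (ii), $2^{-\iota_k}$ is a supermartingale given $\theta$, so $\E\,2^{\iota_k-\iota_K}\le1$. For (iv), $\prod_k\hat q_k(Y_k)/q_k(Y_k)$ has mean at most one. Both claims follow from Markov's inequality and a union bound. For (iii), the part of $V$ on which $d\mu_k/d\mu\le2^{b\Lambda}$ has posterior mass at most $2^{b\Lambda}\mu(V)$.
\end{proof}

We apply (iii) to neighborhoods of subspaces. Let $U$ be a subspace of dimension at most a constant $p$. The points of $\Theta$ within distance $\rho\le L$ of $U$ are covered by $(3L/\rho)^p$ balls of radius $2\rho$. Hence, if $\rho$ is a constant multiple of $N^{-b}$ with $b>0$,
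\begin{equation}\label{eq:tube}
\mu\{\theta:\dist(\theta,U)\le\rho\}\le(3L/\rho)^p(2L\rho)^d=2^{-(b-o(1))\Lambda}.
\end{equation}

\subsection{Ties in the Catalog}

Fix a \emph{resolution} $b>0$ and put $w=N^{-b}$. Choose a deterministic net of $\Theta$ with mesh $w/(2\log N)$ and at most $2^{(b+o(1))\Lambda}$ points, all in $\Theta$. Let $\bar\theta$ be the net point nearest to $\theta$.

A set of items is \emph{tied at} a net point $\alpha$ if the values $\alpha^Tx$ on that set differ by at most $w$. Let $B_k(\alpha)$ consist of the items of $X_k$ whose value $\alpha^Tx$ is within $w$ of the largest in $X_k$. We call $B_k=B_k(\bar\theta)$ the set of \emph{contenders}, and we identify it with its set of positions when convenient. It is tied at $\bar\theta$.

Since the catalog is independent of $\theta$, the Gaussian tail bound shows that w.o.p.\ $|(\theta-\bar\theta)^Tx_i|\le w/2$ for all $i$. We work on this event, which depends only on $\theta$ and the catalog. On it, the user's favorite in $X_k$ always belongs to $B_k$.

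If $\dist(\alpha',U)\ge R$ for a subspace $U$, then, given the projection of a standard Gaussian vector $x$ onto $U$, the value $\alpha'^Tx$ lies in any specified interval of length $2w$ with probability at most $w/R$. In particular, for $j$ specified items and net points with $\dist(\alpha',\R\alpha)\ge R$,
\begin{equation}\label{eq:tie}
\PP(\text{tied at }\alpha)\le(Lw)^{j-1},\qquad
\PP(\text{tied at both }\alpha\text{ and }\alpha')\le(Lw^2/R)^{j-1}.
\end{equation}

We use three auxiliary sizes,
\[
\Gamma=\lceil\tfrac18\log\log N\rceil,\qquad D_0=\lceil d(\log N)^{1/4}\rceil,\qquad D=\lceil d(\log N)^{1/2}\rceil .
\]
They satisfy $D_0/d\to\infty$ and $D/(\Gamma2^\Gamma D_0)\to\infty$. Moreover, there are only $2^{O(D\log\log N)}=2^{o(\Lambda)}$ ways to select at most $3D$ out of $O(\Lambda)$ objects and give each a label in $\{1,\dots,\Gamma+1\}$.

Call $\alpha$ \emph{sparse} if each item is tied at $\alpha$ with at most $\Gamma$ others. If $b>1$, then $\bar\theta$ is sparse w.o.p., since the failure probability is at most $N(NLw)^\Gamma$. At a sparse point, every tied set has at most $\Gamma+1$ members and every item lies in at most $2^\Gamma$ tied sets. So any $D$ distinct tied sets include $D_0$ pairwise disjoint ones. We control disjoint occurrences by the argument of Erd\H{o}s and Tetali (1990).

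\begin{lemma}\label{lem:disjoint}
Consider $N^{O(d)}$ collections of events. Suppose each event depends only on a specified set of items, called its support, and the probabilities in each collection sum to at most $dN^{-c}$. Then w.o.p.\ no collection contains $D_0$ events that all occur and have pairwise disjoint supports.
\end{lemma}

\begin{proof}
Events with disjoint supports are independent. For one collection, the probability in question is therefore at most $(dN^{-c})^{D_0}/D_0!\le N^{-cD_0}$. Since $D_0/d\to\infty$, a union bound finishes the proof.
\end{proof}

If $b>a_{j+1}$, then $b>1$ and $N^{j+1}(Lw)^j\le dN^{-c}$. Lemma~\ref{lem:disjoint} and sparsity then give:
\begin{equation}\label{eq:large}
\text{if }b>a_{j+1},\text{ then w.o.p.\ fewer than $D$ sets of more than $j$ items are tied at }\bar\theta .
\end{equation}

This limits the rate at which detail finer than $w$ can be learned. A policy might still hope to collect such detail early, while it is learning coarse detail at a higher rate. The next lemma excludes this. Merely finding many ties of width $w$ requires almost $d\log(1/w)$ bits of information.

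\begin{lemma}\label{lem:early}
Let $0\le b'<b$. Suppose that (a) $b>1$, or that (b) the policy asks only fresh questions. Then w.o.p.\ the following implication holds: if $\iota_t\le b'\Lambda$, then $B_1,\dots,B_t$ include fewer than $D$ distinct sets with more than one member.
\end{lemma}

\begin{proof}
Fix $0<\eps<(b-b')/2$, with $\eps\le b-1$ in case (a), and fix an integer $p\ge3/\eps$. Call a tuple of net points $(\alpha_1,\dots,\alpha_p)$ \emph{spread} if each point is at distance at least $wN^\eps$ from the span of its predecessors. A \emph{star} for the tuple consists of a center item and $p$ partner items, such that the center and the $l$th partner are tied at $\alpha_l$. The partners differ from the center but may coincide with one another. In case (b) we count only stars whose partners all coincide.

Given the center, a specified item serves as partner for $i$ specified indices with probability at most $LwN^{-\eps(i-1)}$. In case (a), summing over that item gives at most $LN^{-\eps i}$. Summing also over the center and over partitions of the indices, the expected number of stars is at most $N(pL)^pN^{-\eps p}=O(1/N)$. In case (b) it is at most $N^2LwN^{-\eps(p-1)}=O(1/N)$. By Lemma~\ref{lem:disjoint}, w.o.p.\ no spread tuple has $D_0$ disjoint stars. Assume the catalog has this property.

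In case (a), for a set $S$ of $\lceil D/2^\Gamma\rceil$ items, let $\mathcal A_S$ be the set of sparse net points at which every item of $S$ is tied with some other item. In case (b), for a set $S$ of $D$ disjoint pairs, let $\mathcal A_S$ be the set of net points at which all these pairs are tied.

We claim that $\mathcal A_S$ contains no spread tuple. This is immediate in case (b). In case (a), such a tuple would give one star centered at each item of $S$. By sparsity, an item belongs to at most $1+p\Gamma$ of these stars. So at least $|S|/((p+1)(1+p\Gamma))\ge D_0$ of them would be disjoint, a contradiction.

Selecting points greedily now shows that $\mathcal A_S$ lies within distance $wN^\eps$ of a subspace of dimension less than $p$. By \eqref{eq:tube},
\[
\mu\{\theta:\bar\theta\in\mathcal A_S\}\le2^{-(b-\eps-o(1))\Lambda}.
\]
Let $V$ be the union of these sets over all $S$ formed from items shown in the first $t$ questions or, in case (b), from pairs shown together in one of them. There are $2^{o(\Lambda)}$ such $S$, so $\mu(V)\le2^{-(b'+\eps)\Lambda}$ for large $N$. The set $V$ is determined by the history.

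If $B_1,\dots,B_t$ include $D$ distinct sets with more than one member, then $\theta\in V$, provided in case (a) that $\bar\theta$ is sparse. Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

\subsection{Upper Bound on Entropy Reduction}

We next charge each question according to its number of contenders. A small collection of contender sets can be exempted, even if the collection is chosen in hindsight.

\begin{lemma}\label{lem:coding}
Under any policy and for any $\eps>0$, w.o.p.\ every collection $\mathcal S$ of at most $3D$ sets of items satisfies
\[
\iota_K\le(b+\eps)\Lambda+\sum_{k\le K:\ B_k\notin\mathcal S}C_{|B_k|}.
\]
\end{lemma}

\begin{proof}
An \emph{advised forecaster} is specified by a net point $\alpha$, a set $\mathcal R$ of at most $3D$ epochs, and a label in $\{1,\dots,\Gamma+1\}$ for each $l\in\mathcal R$. The label designates a member of $B_l(\alpha)$; labels that are too large designate the first member. Epoch $k$ is \emph{covered} if $B_k(\alpha)=B_l(\alpha)$, as sets of items, for some $l\in\mathcal R$ with $l\le k$. At a covered epoch, the forecaster takes the item designated at the first such $l$ and announces the row of $P$ for that item's current position. At other epochs it announces $q^{B_k(\alpha)}$. There are at most $2^{(b+o(1))\Lambda}$ advised forecasters.

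Given $\mathcal S$, take $\alpha=\bar\theta$. Let $\mathcal R$ be the epochs at which members of $\mathcal S$ first appear as contender sets, and let the labels designate the true favorites. The covered epochs are then those with $B_k\in\mathcal S$, and the forecast at each of them is $P^{(Z_k)}$. By Lemma~\ref{lem:basic}(iv), w.o.p.\ we have for all $\mathcal S$
\[
\iota_K\le(b+\eps/2)\Lambda+\sum_{k\text{ not covered}}\log\frac{P^{(Z_kY_k)}}{q^{B_k}(Y_k)} .
\]
Now fix $\mathcal R$ and condition on $\theta$ and the catalog. Whether $k$ is covered is known before $Y_k$ is drawn. Since $Z_k\in B_k$, \eqref{eq:kkt} shows that each summand is bounded and has conditional mean at most $C_{|B_k|}$. The martingale bound and a union bound over the $2^{o(\Lambda)}$ choices of $\mathcal R$ give the result.
\end{proof}

\begin{theorem}\label{thm:converse}
Under any policy and for all $\tau,\eps>0$, w.o.p.\ $\max_{k\le K}\iota_k\le(F(\tau)+\eps)\Lambda$. Consequently,
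\[
\sup_\pi I_K^\pi\le(F(\tau)+o(1))\,d\log N .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), it suffices to bound $\iota_K$. For $\tau\le T(a_m)$, the claim follows from Lemma~\ref{lem:basic}(i) and $g_k\le C_m$. We continue one linear piece at a time.

Let $1\le j<m$. Suppose $\sigma\ge0$ is such that $\iota_t\le(a_{j+1}+\eps)\Lambda$ w.o.p.\ for every $\eps>0$, and let $\tau>\sigma$. Use the resolution $b=a_{j+1}+\eps>1$. Let $\mathcal S$ consist of the sets $B_k$ with $k\le t$ and $|B_k|>1$, together with all sets $B_k$ with $|B_k|>j$. By Lemma~\ref{lem:early} and \eqref{eq:large}, w.o.p.\ $|\mathcal S|<2D$. Since $C_1=0$, Lemma~\ref{lem:coding} gives, w.o.p.,
\begin{equation}\label{eq:step}
\iota_K\le(a_{j+1}+2\eps)\Lambda+(K-t)\,C_j .
\end{equation}
Apply this with $\sigma=T(a_{j+1})$ for $j=m-1,\dots,1$ in turn. Each application proves the claim on the next piece of $F$ and supplies the hypothesis for the following one.

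The bound on $I_K^\pi$ follows from Lemma~\ref{lem:basic}(i), since $\sum_kg_k\le K\log m$ always.
\end{proof}

\begin{corollary}\label{cor:diffuse}
Let $b>F(\tau)$ and $k\le K$. Draw $\theta'$ from $\mu_k$, independently of $\theta$ given the history. Then, uniformly in $k$,
\[
\PP\bigl(\dist(\theta,\R\theta')\le LN^{-b}\bigr)=N^{-\omega(1)} .
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:converse} with Lemma~\ref{lem:basic}(iii) and \eqref{eq:tube}, taking $U=\R\theta'$.
\end{proof}

\subsection{Selection of Alternatives from the Catalog}

We now show that the catalog contains the questions needed to attain $F$. Put $\delta=1/\log N$ and, as before, $w=N^{-b}$. Call a distribution on $\Theta$ \emph{$b$-diffuse} if two independent draws from it satisfy $\dist(\theta,\R\theta')\le Lw$ with probability at most $\delta$. Apart from having a density, this is the only property of the posterior that we use.

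The construction treats the first feature as a rebate, set so that each alternative receives a prescribed share of the posterior. Such rebates exist by the convex program for power diagrams of Aurenhammer et al.\ (1998). We need to know how often a random question comes close to them.

\begin{lemma}\label{lem:prices}
Fix a distribution $u$ on positions whose support $B$ has size $j\ge2$. Let $\nu$ be $b$-diffuse and absolutely continuous. There is a set $G\subset(\R^d)^m$ with the following properties, uniformly in $\nu$. Probabilities refer to $m$ independent standard Gaussian alternatives.
\begin{enumerate}
\item[(i)] Under $\nu$, every question in $G$ has gain at least $\varphi(u)-\eta$.
\item[(ii)] $\PP(G)\ge w^{j-1}N^{-o(1)}$.
\item[(iii)] Given the alternatives in any set $S$ of positions, the conditional probability of $G$ is at most $w^{\,j-\max\{|S\cap B|,1\}}$.
\end{enumerate}
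\end{lemma}

\begin{proof}
Write the alternative in position $z$ as $(r_z,v_z)\in\R\times\R^{d-1}$, and write $\theta=\theta_1(1,\psi)$. Then $\|\psi\|\le L^2$, and the user maximizes $r_z+v_z^T\psi$. Since $\dist(\theta,\R\theta')\le L\|\psi-\psi'\|$, diffuseness gives $\nu\otimes\nu(\|\psi-\psi'\|\le w)\le\delta$. Averaging over the Gaussian vectors $v=(v_z)$, we obtain for $z\ne z'$
\[
\E\ \nu\otimes\nu\bigl(|(v_z-v_{z'})^T(\psi-\psi')|\le2\delta w\bigr)\le3\delta,
\qquad
\E\int\max_z|v_z^T\psi|\,d\nu\le mL^2 .
\]
Call $v$ \emph{regular} if the $v_z$ are distinct, each probability on the left is at most $6m^2\delta$, and the integral on the right is at most $M=4mL^2$. By Markov's inequality, $v$ is regular with probability at least $1/2$. For regular $v$, the variable $(v_z-v_{z'})^T\psi$ falls in any interval of length $2\delta w$ with $\nu$-probability at most $\sqrt{6m^2\delta}$.

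For regular $v$, consider the convex function
\[
\Phi(s)=\int\max_{z\in B}(s_z+v_z^T\psi)\,d\nu-\sum_{z\in B}u^{(z)}s_z,\qquad s\in\R^B .
\]
It is differentiable because ties have measure zero, and it is unchanged when a constant is added to all coordinates. We have $\Phi(0)\le M$, while $\Phi(s)\ge-M+\sum_zu^{(z)}|s_z|$ when $\max_zs_z=0$. So there is a minimizer $s=s(v)$ with $\max_zs_z=0$ and $|s_z|\le2M/u^{(z)}$. We take the lexicographically smallest one, which is measurable in $v$. The equation $\nabla\Phi(s)=0$ says that the favorite among the alternatives $(s_z,v_z)$, $z\in B$, has distribution $u$.

Fix $z_0\in B$. Let $G$ be the set of questions for which $v$ is regular and
\begin{gather*}
r_{z_0}-s_{z_0}\in[0,1],\qquad r_z\le-\eta^{-2}\ \ (z\notin B),\\
(r_z-s_z)-(r_{z_0}-s_{z_0})\in[0,\delta w]\ \ (z\in B).
\end{gather*}
Replacing $s$ by $r$ changes the favorite within $B$ only if $|s_z-s_{z'}+(v_z-v_{z'})^T\psi|\le\delta w$ for some $z\ne z'$. This has $\nu$-probability $O(\sqrt\delta)$. Some $z\in B$ has $r_z\ge0$, so a position outside $B$ wins only if $2\max_z|v_z^T\psi|\ge\eta^{-2}$. This has $\nu$-probability at most $2M\eta^2$. The predictive distribution is therefore within $O(\eta^2)$ of $u$, and the gain is within $O(\eta^2\log(1/\eta))$ of $\varphi(u)$. This proves (i) for large $N$.

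The coordinates $r_z$ with $z\in B$ lie in a bounded range. Hence $\PP(G)\ge c(\delta w)^{j-1}\exp(-m\eta^{-4})$, which proves (ii). For (iii), condition also on $v$, and on $r_{z_0}$ if $S\cap B$ is empty. Each remaining $r_z$ with $z\in B$ is then confined to an interval of length $2\delta w$.
\end{proof}

The posterior depends on the catalog, so the lemma cannot be applied to it directly. Instead we prove a bound strong enough to hold for all possible sequences of questions at once.

\begin{lemma}\label{lem:supply}
Let $2\le j\le m$ and $F(\tau)<b<a_j$. Under any policy, w.o.p.\ at every epoch $k\le K$ at least $N^{m-b(j-1)-o(1)}$ fresh questions have gain at least $C_j-\eta$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:diffuse} and Markov's inequality, w.o.p.\ $\mu_0,\dots,\mu_K$ are all $b$-diffuse. We may assume that $C_j$ is attained by a distribution $u$ whose support $B$ has size exactly $j$. Otherwise we replace $j$ by the size of the support, which only strengthens the conclusion.

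A \emph{transcript} is a list of at most $K$ index tuples together with responses. There are $2^{O(d\log^2N)}$ transcripts. Fix one, without conditioning on its being produced by the policy, and condition on the features of the items it mentions. If the transcript has positive likelihood, these features determine a posterior $\nu$. Suppose $\nu$ is $b$-diffuse, and take $G$ from Lemma~\ref{lem:prices}.

The other items are still independent Gaussians. Since $mK=o(N)$, we can form from them $m$ disjoint groups of equal size at least $N/(2m)$. Let $Q$ count the questions in $G$ whose $z$th item comes from the $z$th group for every $z$. Its mean is $\lambda\ge N^{m-o(1)}w^{j-1}$.

We use the lower-tail form of Suen's inequality (Janson, 1998, Theorem 10). It concerns a sum $Q$ of indicators with a dependency graph, meaning that disjoint sets of indicators with no edge between them are independent. Let $\lambda=\E Q$. Let $\lambda_1$ be the largest sum of means over the neighbors of a vertex, and let $\lambda_2$ be the sum over edges of the probability that both indicators equal one. Then
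\[
\PP(Q\le\lambda/2)\le\exp\left(-\min\left\{\frac{\lambda^2}{32\lambda_2+8\lambda},\ \frac{\lambda}{12\lambda_1}\right\}\right).
\]
Join two questions when they share an item. Then $\lambda_1\le2m^2\lambda/N$. Classifying pairs by their set $S$ of shared positions and using Lemma~\ref{lem:prices}(iii), we get
\[
\frac{\lambda+\lambda_2}{\lambda^2}\le\frac1\lambda\sum_{S\ne\varnothing}N^{m-|S|}\,w^{\,j-\max\{|S\cap B|,1\}}
\le N^{o(1)}\max_{1\le l\le j}N^{-l}w^{1-l}.
\]
The maximum occurs at $l=1$ or $l=j$. The exponent in Suen's inequality is therefore at least $N^{-o(1)}\min\{N,N^jw^{j-1}\}$. This is at least $dN^c$, because $\gamma<1$ and $b<a_j$.

Now take a union bound over transcripts. Under any policy, the actual posterior is the one determined by the actual transcript, so the result follows.
\end{proof}

\begin{theorem}\label{thm:pursuit}
Under entropy pursuit or randomized entropy pursuit, for all $\tau,\eps>0$, w.o.p.\ both $\iota_K$ and $\sum_{k\le K}g_k$ lie within $\eps\Lambda$ of $F(\tau)\Lambda$. In particular, both policies attain
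\[
\sup_\pi I_K^\pi=(F(\tau)+o(1))\,d\log N
\]
up to $o(d\log N)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:supply}, w.o.p.\ $g_k\ge C_j-\eta$ for every $j\ge2$ and every $k\le(T(a_j)-\eps)\Lambda$. Summing gives $\sum_{k\le K}g_k\ge(F(\tau)-O(\eps))\Lambda$. Now apply Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:converse}.
\end{proof}

Greedy questioning thus remains Bayes-optimal to first order on a finite catalog, including at horizons where the capacity bound cannot be attained.

\section{Misclassification Error}

After $K$ responses we are shown an evaluation question $S=(s^{(1)},\dots,s^{(n)})$, where $n\ge2$ is fixed. Its alternatives are new, independent draws from the Gaussian population that produced the catalog. We must predict the position $W$ of the alternative with the largest utility. The misclassification error is
\[
\mathcal E_K^\pi=\E\Bigl[1-\max_i\PP(W=i\mid\text{history},S)\Bigr],\qquad\mathcal E_K^*=\inf_\pi\mathcal E_K^\pi ,
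\]
where the expectation includes the catalog.

Low entropy alone does not make this error small, since a posterior of tiny volume may be elongated or split into distant pieces. Rare events matter as well, because the error is an expectation. This is why we have required overwhelming probability throughout.

\subsection{A Lower Bound for All Policies}

Let $\theta'$ be drawn from $\mu_K$, independently of $\theta$ given the history, and let $\angle(\theta,\theta')$ be the angle between the two vectors. Angles within $\Theta$ are bounded away from $\pi$. Hence $\angle(\theta,\theta')$, $\dist(\theta,\R\theta')$ and $\dist(\theta',\R\theta)$ agree up to factors depending only on $L$.

\begin{lemma}\label{lem:angle}
Under any policy, $\mathcal E_K^\pi$ and $\E\,\angle(\theta,\theta')$ agree up to factors depending only on $n$ and $L$. Consequently, $\mathcal E_K^*\ge N^{-F(\tau)-o(1)}$.
\end{lemma}

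\begin{proof}
Any probability vector $(p_i)$ satisfies $1-\max_ip_i\le1-\sum_ip_i^2\le2(1-\max_ip_i)$. So $\mathcal E_K^\pi$ is within a factor of two of the probability that $\theta$ and $\theta'$ have different favorites in $S$.

Fix $\theta$ and $\theta'$ at angle $\chi$. They order a given pair differently with probability $\chi/\pi$, so their favorites differ with probability at most $\binom n2\chi/\pi$. Conversely, their favorites differ if they order $s^{(1)},s^{(2)}$ differently, both give $s^{(1)}+s^{(2)}$ positive utility, and both give every other alternative negative utility. These events are independent, and their intersection has probability $(\chi/\pi)\bigl((\pi-\chi)/(2\pi)\bigr)^{n-1}\ge c\chi$.

The last claim follows from Corollary~\ref{cor:diffuse}.
\end{proof}

\subsection{Entropy Pursuit Attains the Bound}

We will show that recent questions contain groups of items that are tied under both $\theta$ and $\theta'$. Many such double ties are possible only if the two vectors are nearly parallel. The first step is to show that the true contenders carry almost all of the predictive distribution. If they did not, a forecaster who knew $\bar\theta$ could win more bits than remain to be learned about $\bar\theta$.

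\begin{lemma}\label{lem:bet}
Let $0<\sigma<\tau$, and use the resolution $b=F(\sigma)+\eps$ with $\eps$ sufficiently small. Under randomized entropy pursuit, and also under entropy pursuit if $F(\sigma)>1$, w.o.p.
\[
\sum_{t<k\le K}u_k(B_k^c)\le c_0\sqrt\eps\,\Lambda ,
\]
where $c_0$ depends only on $P$ and $\tau$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:pursuit}, w.o.p.\ $|\iota_t-F(\sigma)\Lambda|\le\eps\Lambda/2$. Lemma~\ref{lem:early} then shows that fewer than $D$ distinct sets with more than one member occur among $B_1,\dots,B_t$. Since $q^{\{z\}}=P^{(z)}$, some advised forecaster with net point $\bar\theta$ announces $P^{(Z_k)}$ at every epoch $k\le t$.

Modify each advised forecaster as follows. At epochs $k>t$, the forecaster with net point $\alpha$ sets $B=B_k(\alpha)$ and announces
\[
\hat q_k(y)=q_k(y)\bigl(1+\sqrt\eps f_k(y)\bigr),\qquad
f_k=P^{-1}\bigl(u_k(B^c)\mathbf 1-\mathbf 1_{B^c}\bigr).
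\]
The vectors $f_k$ are uniformly bounded, and $\sum_yq_k(y)f_k(y)=u_k^TPf_k=0$. So $\hat q_k$ is a distribution when $\eps$ is small. Apply Lemma~\ref{lem:basic}(iv) to the modified family. For the forecaster identified above, it gives w.o.p.
\[
\sum_{t<k\le K}\log\bigl(1+\sqrt\eps f_k(Y_k)\bigr)\le(b+\eps)\Lambda-\iota_t\le3\eps\Lambda .
\]
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that $\sum_{t<k\le K}f_k(Y_k)\le O(\sqrt\eps\,\Lambda)$.

For $\alpha=\bar\theta$ we have $Z_k\in B_k$. So the conditional mean of $f_k(Y_k)$, given $\theta$, the history and $X_k$, is $(Pf_k)^{(Z_k)}=u_k(B_k^c)$. The martingale bound completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:error}
For every $\tau>0$, with $K=\lfloor\tau d\log N\rfloor$,
\[
\mathcal E_K^*=N^{-F(\tau)+o(1)} .
\]
Randomized entropy pursuit has error $N^{-F(\tau)+o(1)}$ for every $\tau>0$. So does entropy pursuit with any tie-breaking rule, whenever $\tau$ is a kink of $F$ or $\tau\ge T(a_2)$.
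\end{theorem}

\begin{proof}
The lower bound is in Lemma~\ref{lem:angle}. For the upper bounds, first take $0<\sigma<\tau<T(a_2)$ such that $[F(\sigma),F(\tau)]$ contains none of $a_2,\dots,a_m$. For entropy pursuit, assume also that $F(\sigma)>1$. Let $J=J(F(\tau))$, and let $j$ be the smallest index with $C_j=C_J$. Then $F$ has slope $C_j>C_{j-1}$ on $[\sigma,\tau]$, and $F(\tau)<a_j$.

Put $\ell=K-t$. Use the resolution $b=F(\sigma)+\eps$, where $\eps$ is small in terms of $\sigma$ and $\tau$. Let $\bar\theta'$ be the net point nearest to $\theta'$, and let $B_k'=B_k(\bar\theta')$. The assertions about random quantities below hold w.o.p.

\medskip
\noindent\textbf{Step 1: most recent questions contain a double tie.}
The pair $(\theta',\text{history})$ has the same law as $(\theta,\text{history})$. So Lemma~\ref{lem:bet} holds for $B_k'$ as well as for $B_k$. By Lemma~\ref{lem:supply}, $\varphi(u_k)\ge C_j-\eta$ for all $k\le K$. Since $C_j>C_{j-1}$ and $\varphi$ is uniformly continuous, there is a constant $\zeta>0$, depending only on $P$, such that $u_k$ puts mass at least $\zeta$ outside every set of fewer than $j$ positions.

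Call an epoch $k\in(t,K]$ \emph{good} if $|B_k\cap B_k'|\ge j$. Any other epoch in this range has $u_k(B_k^c)+u_k((B_k')^c)\ge\zeta$. There are at most $2c_0\sqrt\eps\Lambda/\zeta$ such epochs. For small $\eps$, at least $0.9\ell$ epochs are therefore good.

\medskip
\noindent\textbf{Step 2: the double ties come from a limited pool.}
Let $\beta=a_j$ for entropy pursuit, and let $\beta=F(\tau)+2\eps$ for randomized entropy pursuit. We construct a collection $\mathcal P$ of $j$-element index sets, independent of the catalog, such that
\[
|\mathcal P|\le dN^{(j-1)\beta+o(1)}
\]
and $D_0$ disjoint members of $\mathcal P$ are tied at both $\bar\theta$ and $\bar\theta'$.

For entropy pursuit, let $\mathcal P$ contain all $j$-element sets. The size bound holds because $N^j=N^{\gamma+(j-1)a_j}$. Suppose the good epochs produced fewer than $D$ distinct sets $B_k$. Put these sets in $\mathcal S$, together with the sets $B_k$ with $k\le t$ and $|B_k|>1$, and the sets $B_k$ with $|B_k|>J$. Sets of the last kind exist only if $J<m$, and then $b>a_{J+1}$. So $|\mathcal S|<3D$ by Theorem~\ref{thm:pursuit}, Lemma~\ref{lem:early} and \eqref{eq:large}. Lemma~\ref{lem:coding} would give
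\[
\iota_K\le(F(\sigma)+2\eps)\Lambda+0.1\,\ell C_j .
\]
For small $\eps$ this contradicts the bound $\iota_K\ge(F(\sigma)-\eps)\Lambda+\ell C_j$ from Theorem~\ref{thm:pursuit}. The good epochs therefore produce at least $D$ distinct sets $B_k$. By sparsity, $D_0$ of them are disjoint. Each contains $j$ items that are tied at both points.

For randomized entropy pursuit, realize the policy by rejection sampling. For each epoch, draw an independent sequence of uniform tuples from $\{1,\dots,N\}^m$, and ask the first one that is a fresh question meeting the threshold. Let $\mathcal P$ consist of the $j$-element subsets of the first $\lceil N^{(j-1)\beta}\rceil$ tuples in each of the $K$ sequences. This satisfies the size bound.

The threshold is at least $C_j-\eta$ at all epochs $k\le K$, and when it is higher it is higher by at least a constant. By Theorem~\ref{thm:pursuit}, the total gain on $(t,K]$ is at most $\ell C_j+\eps'\Lambda$ for any fixed $\eps'>0$. So the threshold is higher on at most $0.1\ell$ of these epochs.

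Now apply Lemma~\ref{lem:supply} at resolution $F(\tau)+\eps<a_j$. When the threshold equals $C_j-\eta$, each draw qualifies with probability at least $N^{-(j-1)(F(\tau)+\eps)-o(1)}$. The first $\lceil N^{(j-1)\beta}\rceil$ draws then all fail with probability at most $\exp(-N^{\eps/2})$. Hence at least $0.8\ell\ge D_0$ good epochs supply a doubly tied member of $\mathcal P$. These members are disjoint because the questions are fresh.

\medskip
\noindent\textbf{Step 3: double ties force a small angle.}
Let $R=N^{\beta-2b+\eps}$, which is at least $w$. Consider net points $\alpha,\alpha'$ with $\dist(\alpha',\R\alpha)\ge R$. By \eqref{eq:tie}, given $\mathcal P$, the expected number of its members that are tied at both is at most
\[
|\mathcal P|\,(Lw^2/R)^{j-1}\le dN^{-\eps/2}.
\]
There are $N^{O(d)}$ pairs of net points. By Lemma~\ref{lem:disjoint}, no such pair has $D_0$ disjoint doubly tied members. Step 2 now implies $\dist(\bar\theta',\R\bar\theta)<R$. So $\angle(\theta,\theta')=O(R)$ w.o.p., and Lemma~\ref{lem:angle} gives $\mathcal E_K^\pi=O(R)$.

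\medskip
Let $\eps\downarrow0$ and then $\sigma\uparrow\tau$. For randomized entropy pursuit we obtain $\mathcal E_K^\pi\le N^{-F(\tau)+o(1)}$. For entropy pursuit we obtain $\mathcal E_K^\pi\le N^{a_j-2F(\tau)+o(1)}$.

The error of a fixed policy does not increase with $K$, and $F$ is continuous. The first bound therefore extends to all $\tau>0$. The kinks of $F$ are the points $T(a_j)$ with $C_j>C_{j-1}$, and letting $\tau\uparrow T(a_j)$ in the second bound gives $N^{-a_j+o(1)}$ there. The case $j=2$ covers every $\tau\ge T(a_2)$.
\end{proof}

Theorems~\ref{thm:pursuit} and~\ref{thm:error} show that the two objectives have a common first-order solution. Under randomized entropy pursuit, $\log(1/\mathcal E_K^\pi)=(1+o(1))\,I_K^\pi/d$. To this order, every $d$ bits of entropy reduction halve the misclassification error, and no other policy, including the knowledge gradient, has a better exponent.

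\section{The Number of Alternatives}

The catalog sets a floor on the error. Its pairwise differences define fewer than $N^2$ hyperplanes, so it admits at most $(eN^2/d)^d=2^{(a_2+o(1))\Lambda}$ rankings. Each ranking defines a forecaster, and the true one announces $P^{(Z_k)}$ at every epoch. Parts (iii) and (iv) of Lemma~\ref{lem:basic} hold at any horizon. As in Lemma~\ref{lem:angle}, no number of questions can therefore bring the error below $N^{-a_2-o(1)}=(d/N^2)N^{-o(1)}$.

By Theorem~\ref{thm:error}, the number of questions needed for error $N^{-a}$, where $0<a<a_2$, is $(T(a)+o(1))\Lambda$. The coefficient for reaching the exponent of the floor is
\[
T(a_2)=\frac1{C_m}+(1-\gamma)\sum_{j\ge2}\frac{1}{j(j-1)\,C_{\min\{j,m\}}}.
\]
Since $C_j\le\log j$, the sum stays bounded away from zero as $m$ grows. The same limit applies when the size of a question may grow with the catalog.

\begin{theorem}\label{thm:unlimited}
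Suppose a question may be any subset of the catalog, and the user reports her favorite without noise. For $0<a<a_2$, the smallest number of questions that achieves misclassification error at most $N^{-a}$ is $(T_\infty(a)+o(1))\,d\log N$, where
\[
T_\infty(a)=\sum_{j\ge2}\frac{(\min\{a,a_j\}-a_{j+1})^+}{\log j}.
\]
As $a\uparrow a_2$, this coefficient tends to $(1-\gamma)\kappa$, where
\[
\kappa=\sum_{j\ge2}\frac1{j(j-1)\log j}\approx0.726 .
\]
\end{theorem}

\begin{proof}
For the noiseless channel with $m$ alternatives, $T(a)\le T_\infty(a)+2/\log m$. The upper bound follows from Theorem~\ref{thm:error} by letting $m\to\infty$.

For the lower bound, we check that \eqref{eq:step} still holds, with $C_j=\log j$. Parts (ii)--(iv) of Lemma~\ref{lem:basic} and statement \eqref{eq:large} do not involve the size of the questions.

In Lemma~\ref{lem:early}(a), form the sets $S$ only from the at most $t$ items that the user selected. There are again $2^{o(\Lambda)}$ choices. Each $B_k$ contains a selected item, and each item lies in at most $2^\Gamma$ tied sets. So $D$ distinct contender sets with more than one member still yield $\lceil D/2^\Gamma\rceil$ selected items that are each tied with another item.

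In Lemma~\ref{lem:coding} with $b>1$, sparsity gives $|B_k|\le\Gamma+1$, so the same labels suffice. The forecast $q^{B_k}$ is uniform on $B_k$, and each uncovered summand equals $\log|B_k|$ exactly. Thus \eqref{eq:step} holds.

Since $\iota_0=0$, we may start the induction in Theorem~\ref{thm:converse} at $\sigma=0$ with any index $j=j_0$. Suppose $\tau$ is smaller than the sum of the terms $j\le j_0$ of $T_\infty(a)$. Then the induction gives $\iota_K\le(a-c)\Lambda$ w.o.p. The proofs of Corollary~\ref{cor:diffuse} and Lemma~\ref{lem:angle} now show that $\mathcal E_K^\pi>N^{-a}$ for large $N$. Let $j_0\to\infty$.
\end{proof}

The lower bound also applies to noisy responses, because a policy can simulate the noise itself. The table lists the number of noiseless questions needed to reach the exponent of the floor when $\gamma=0$, in units of $d\log N$. It also lists the lower bound given by channel capacity.

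\begin{center}
\begin{tabular}{lcccccc}
\hline
Alternatives per question & 2 & 3 & 4 & 8 & 16 & unlimited\\
\hline
Capacity bound $2/\log m$ & 2.000 & 1.262 & 1.000 & 0.667 & 0.500 & 0\\
True coefficient & 2.000 & 1.446 & 1.272 & 1.071 & 0.979 & 0.726\\
\hline
\end{tabular}
\end{center}

There are two regimes. For target errors above $(d/N^m)^{1/(m-1)}$, and in particular above $1/N$, a random catalog delivers the full capacity of $m$-way questions. For smaller targets, the additional alternatives lose their value one at a time. When $\gamma=0$, the largest possible speedup over noiseless pairwise comparisons in reaching the floor is $2/\kappa\approx2.76$.

\section{Conclusion}

On a random catalog, the single curve $F$ in \eqref{eq:curve} describes both the optimal entropy reduction and the optimal misclassification error. Entropy pursuit attains the first, and its randomized form attains both. The curve also answers the question of how many alternatives to offer: to first order, a $j$th plausible winner is useful only until the error reaches $(d/N^j)^{1/(j-1)}$.

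Our results concern exponents and do not address the cost of computing the best question. The proofs use Gaussian features, a non-singular channel, a prior contained in a cone, and a dimension that tends to infinity. Between the kinks of $F$, we have proved optimal misclassification error only for the randomized policy. It remains open whether entropy pursuit with arbitrary tie-breaking is optimal there too, and what the optimal curve is in a fixed dimension.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

G. H. Canal, A. K. Massimino, M. A. Davenport and C. J. Rozell. Active embedding search via noisy paired comparisons. In \emph{International Conference on Machine Learning}, 2019. arXiv:1905.04363.

Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: When is greedy near-optimal? In \emph{Conference on Learning Theory}, 2015.

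P. Erd\H{o}s and P. Tetali. Representations of integers as the sum of $k$ terms. \emph{Random Structures and Algorithms}, 1:245--261, 1990.

Y. Freund, H. S. Seung, E. Shamir and N. Tishby. Selective sampling using the query by committee algorithm. \emph{Machine Learning}, 28:133--168, 1997.

R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.

M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory}, 9:136--143, 1963.

N. Houlsby, F. Husz\'ar, Z. Ghahramani and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

K. G. Jamieson and R. D. Nowak. Active ranking using pairwise comparisons. In \emph{Advances in Neural Information Processing Systems}, 2011. arXiv:1109.3701.

S. Janson. New versions of Suen's correlation inequality. \emph{Random Structures and Algorithms}, 13:467--483, 1998.

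B. Jedynak, P. I. Frazier and R. Sznitman. Twenty questions with noise: Bayes optimal policies for entropy loss. \emph{Journal of Applied Probability}, 49:114--136, 2012.

D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. In \emph{Symposium on Foundations of Computer Science}, 2017. arXiv:1704.03564.

S. N. Pallone, P. I. Frazier and S. G. Henderson. Bayes-optimal entropy pursuit for active choice-based preference learning. arXiv:1702.07694, 2017.

A. Saha and A. Gopalan. Active ranking with subset-wise preferences. In \emph{International Conference on Artificial Intelligence and Statistics}, 2019. arXiv:1810.10321.

O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. \emph{IEEE Transactions on Information Theory}, 57:1186--1222, 2011.

O. Toubia, J. R. Hauser and D. I. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. \emph{Journal of Marketing Research}, 41:116--131, 2004.

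\endgroup
\end{document}
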